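# Statistical Limits of Robust Direct Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust direct data-driven control returns a gain and a *certificate*, that is, a cost bound valid for every plant consistent with the data and a noise model. We determine how fast certificates can approach the optimal linear quadratic regulator (LQR) cost as the number $T$ of samples grows. Consider a controllable plant with at least two states and a nonzero LQR gain. For any compact noise set with nonempty interior, the certificate of the semidefinite program (SDP) with one multiplier per sample is inconsistent under bounded inputs. With two strictly unstable eigenvalues and small inputs, this SDP is infeasible for every $T$. For an invertible state matrix and a stabilized experiment with Gaussian probing, we obtain exact asymptotics. Under noise uniform on a ball, the per-sample SDP has a certificate gap of order $(\log T)^{-1/2}$, although $T^{-1}$ is attainable. The matrix S-lemma SDP with a tightly calibrated energy bound has a certificate gap and a gain error of order $T^{-1/4}$. Under Gaussian noise, no noise model fixed before the experiment gives a smaller order of gap, although $T^{-1/2}$ is attainable.

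## I. Introduction

Direct data-driven (DDD) control can treat noise in two ways. The certainty equivalence approach inserts noisy data into a program derived for clean data [2]. The robust approach postulates a set containing the noise, and guarantees a cost for all plants that could have produced the data [4]–[6].

Zeng, Bako, and Ozay [1] showed that the first approach fails statistically. The SDP of [2] returns the zero gain almost surely, and its regularized version with a fixed weight converges to the zero gain. They pointed to robust methods such as [4] as the remedy and left the statistical properties of those methods open. The benchmark is model-based certainty equivalence, whose gain error and excess cost are of order $T^{-1/2}$ and $T^{-1}$ [3].

This paper answers their question, and finds two separate obstructions.

The first lies in the convex relaxation. When each noise sample is bounded separately, the usual SDP assigns a multiplier to each sample. If there are at least two states, this SDP can never exclude that the actuators are weaker than they are, by a fraction inversely proportional to the largest input (Theorem 1). More data can reduce this fraction only by containing a larger input.

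The second lies in the use of a noise model fixed in advance. Under Gaussian noise and white inputs, an error $s$ in the input matrix changes the distribution of the residuals only at order $s^2$. Hence no such model resolves errors below $T^{-1/4}$, whether or not it is convex or tractable (Theorem 4).

The table gives the resulting sharp orders of the gap between the certificate and the optimal cost, for at least two states and under Assumption 1 below.

| Design | Gaussian noise | Noise uniform on a ball |
|---|---|---|
| Per-sample SDP (Theorem 2) | not applicable | $(\log T)^{-1/2}$ |
| Energy-bound SDP, tight bound (Theorem 3) | $T^{-1/4}$ | $T^{-1/4}$ |
| Best noise model fixed in advance (Theorem 5) | $T^{-1/4}$ | $T^{-1}$ |
| Best valid certificate of any kind (Theorem 5) | $T^{-1/2}$ | $T^{-1}$ |

The closest earlier works are [5] and [6]. They use per-sample multipliers and show their advantage over an energy bound derived from the same per-sample bound. The relaxation is known to be lossy, but to our knowledge its loss for large $T$ has not been determined. The convergence results of set-membership identification [7]–[9] concern the exact set of consistent plants, and we show that they do not carry over to the SDP. A nonvanishing conservatism was observed in [10] for a different direct method, for switched systems. The lower bounds of [11] concern the risk of general designs rather than the price of a noise model.

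Several ingredients are borrowed. Random sign mixtures and the exponent $1/4$ are classical in nonparametric testing and confidence sets [12], [13], as are Hellinger estimates for densities with singularities [14]. The designs attaining our lower bounds use the set-membership idea of [7]–[9] and the cross-covariance bounds of [15], [16]. Robust synthesis over least-squares confidence regions, which are not fixed in advance, is studied in [17], [18].

Section II collects preliminaries and Section III states the two SDPs. Sections IV and V analyze them, and Section VI treats arbitrary noise models. Section VII gives examples and Section VIII concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. A matrix is Schur if its spectral radius is below one. Convergence in probability and in distribution are written $\overset{p}{\to}$ and $\Rightarrow$. Positive constants $c,c'$ do not depend on $T$ and may change from line to line.

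## II. Preliminaries

### A. LQR and its perturbations

The plant is

$$x_{t+1}=\Theta z_t+w_t,\qquad \Theta=[A\ \ B],\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathbb R^{n+m},\tag{1}$$

and $(A,B)$ is controllable throughout. The weight is $C=\operatorname{diag}(Q,R)\succ0$. For the feedback $u=-Kx$, put $\bar K=[I\ \ {-K^\top}]^\top$.

Let $\tilde\Theta=[\tilde A\ \ \tilde B]$ be any plant. If $\tilde\Theta\bar K$ is Schur, the cost of $K$ is

$$J(K;\tilde\Theta)=\operatorname{tr}(\bar K^\top C\bar K\Sigma_K),\qquad \Sigma_K=I+\tilde\Theta\bar K\Sigma_K\bar K^\top\tilde\Theta^\top .$$

Otherwise it is $\infty$. For stabilizable $\tilde\Theta$, the optimal gain is $K_*(\tilde\Theta)$ and the optimal cost is $J_*(\tilde\Theta)=\operatorname{tr}\tilde P$, where $\tilde P=P(\tilde\Theta)\succeq Q$ solves the Riccati equation. Completing the square gives, for stabilizing $K$,

$$C+\tilde\Theta^\top\tilde P\tilde\Theta\succeq\operatorname{diag}(\tilde P,0),\tag{2}$$

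$$J(K;\tilde\Theta)-J_*(\tilde\Theta)=\big\|(R+\tilde B^\top\tilde P\tilde B)^{1/2}\big(K-K_*(\tilde\Theta)\big)\Sigma_K^{1/2}\big\|_F^2.\tag{3}$$

At the true plant we write $P,K_*,J_*$, and we set

$$A_*=\Theta\bar K_*,\qquad \Sigma=\Sigma_{K_*},\qquad Z_*=\bar K_*\Sigma\bar K_*^\top,\qquad G=2PA_*\Sigma\bar K_*^\top .$$

Since $RK_*=B^\top PA_*$, we have $A=(I+BR^{-1}B^\top P)A_*$. Thus $A_*$ is invertible when $A$ is. For symmetric $E$, define the linear map

$$\mathcal L(E)=(R+B^\top PB)^{-1}[0\ \ I](E+\Theta^\top X\Theta)\bar K_*,\quad\text{where } X=\bar K_*^\top E\bar K_*+A_*^\top XA_*.\tag{4}$$

**Lemma 1.** *For $\tilde\Theta=\Theta+\Delta$ near $\Theta$ and symmetric $E_1,E_2$ near zero, the equation*

$$\big(C+E_1+\tilde\Theta^\top(V^{-1}-E_2)^{-1}\tilde\Theta\big)\bar K=\begin{bmatrix}V\\0\end{bmatrix}\tag{5}$$

*has a unique solution $(V,K)$ near $(P,K_*)$ with $V$ symmetric. It is smooth in $(\Delta,E_1,E_2)$. At zero, the differentials of $\operatorname{tr}V$ and $K$ are $\langle E,Z_*\rangle$ and $\mathcal L(E)$, where*

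$$E=E_1+\Theta^\top PE_2P\Theta+\Delta^\top P\Theta+\Theta^\top P\Delta .$$

*In particular, $G$ is the gradient of $J_*(\cdot)$ at $\Theta$.*

*Proof.* Let $H$ be the matrix multiplying $\bar K$. The second block row gives $K=H_{22}^{-1}H_{21}$, which minimizes $\bar K^\top H\bar K$. The first row then reads $V=\bar K^\top H\bar K$. Its linearization is $dV=\bar K_*^\top E\bar K_*+A_*^\top(dV)A_*$, which is uniquely solvable because $A_*$ is Schur. The implicit function theorem applies. Pairing the linearization with $\Sigma$, and differentiating $[0\ \ I]H\bar K=0$, give the two differentials. ∎

We will use the *weakened plants* $\Theta_s=[A\ \ (1-s)B]$. For $s<1$, weakening is equivalent to replacing $R$ by $R/(1-s)^2$, so $J_*(\Theta_s)$ is nondecreasing. Its derivative at zero is $2\operatorname{tr}(RK_*\Sigma K_*^\top)$. Hence, if $K_*\neq0$, there is $c_0>0$ with

$$J_*(\Theta_s)\ge J_*+c_0s\qquad(0\le s\le 1/2).\tag{6}$$

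### B. The random experiment

Write $D=[z_0\cdots z_{T-1}]$, $X_1=[x_1\cdots x_T]$, and $W=[w_0\cdots w_{T-1}]$. For $\alpha\in[0,\infty)$, let $p_\alpha$ be the density proportional to $(\varepsilon^2-\|w\|^2)^\alpha$ on the ball $\|w\|\le\varepsilon$. Thus $p_0$ is uniform. Let $p_\infty$ be a centered isotropic Gaussian density. In each case the covariance is denoted by $\sigma_w^2I$.

**Assumption 1.** $A$ is invertible, $x_0=0$, and $u_t=-K_0x_t+e_t$, where $A-BK_0$ is Schur and $K_0\ne K_*$. The probes $e_t$ are i.i.d. $\mathcal N(0,\sigma_e^2I)$ with $\sigma_e>0$. The noise is i.i.d. with density $p_\alpha$ and independent of the probes.

For Schur invertible $A$ one can take $K_0=0$, which is the input used in [1]. Theorems 1 and 4 do not need Assumption 1.

Under Assumption 1, let $\Gamma$ be the stationary covariance of $z_t$, and let $\Gamma_e$ be that covariance in the absence of noise. Controllability gives $\Gamma\succeq\Gamma_e\succ0$. Let $\hat\Theta$ be the least-squares estimate and $\hat W=X_1-\hat\Theta D$. The ergodic theorem and the martingale bound $WD^\top=O_p(\sqrt T)$ give

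$$\Gamma_T:=\frac{DD^\top}{T}\overset p\to\Gamma,\qquad \hat\Theta-\Theta=O_p(T^{-1/2}),\qquad 0\preceq WW^\top-\hat W\hat W^\top=O_p(1).\tag{7}$$

## III. Robust Direct Data-Driven LQR

A *noise model* is a Borel set $\mathcal W_T\subset\mathbb R^{n\times T}$. Its set of *consistent* plants is

$$\mathcal C_T=\{\tilde\Theta:\ X_1-\tilde\Theta D\in\mathcal W_T\}.\tag{8}$$

**Definition 1.** A noise model is *a priori with level $\delta$* if it is nonrandom and $\mathbb P(W\in\mathcal W_T)\ge1-\delta$. A *design* is a measurable map from the data to a gain $K$ and a certificate $\gamma\in(0,\infty]$. It is *robust* for $\mathcal W_T$ if $J(K;\tilde\Theta)\le\gamma$ for all $\tilde\Theta\in\mathcal C_T$. It is *$\delta$-valid* at $\Theta$ if $\mathbb P(J(K;\Theta)\le\gamma)\ge1-\delta$ when $\Theta$ generates the data.

**Per-sample bounds.** Suppose $w_t\in\mathbb W$ for all $t$. Let $\mathcal P$ be the cone of symmetric matrices $\Pi=\begin{bmatrix}\Omega&q\\q^\top&-\tau\end{bmatrix}$ with $\tau\geq0$ and

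$$F_\Pi(w):=\Omega+qw^\top+wq^\top-\tau ww^\top\succeq0\quad\text{for all }w\in\mathbb W.$$

With $M_t=\begin{bmatrix}I&x_{t+1}\\0&-z_t\end{bmatrix}$, the per-sample (PS) program is

$$\begin{aligned}\underset{Z\succeq0,\ \Pi_t\in\mathcal P}{\text{minimize}}\quad&\operatorname{tr}(CZ)\\ \text{subject to}\quad&\operatorname{diag}(Z_{11}-I,\,-Z)\succeq\sum_tM_t\Pi_tM_t^\top,\end{aligned}\tag{9}$$

where $Z_{11}$ is the leading $n\times n$ block of $Z$. Its value is $\gamma_{ps}$, with $\gamma_{ps}=\infty$ if it is infeasible, and its gain is $K_{ps}=-Z_{21}Z_{11}^{-1}$.

Multiplying the constraint by $[I\ \ \tilde\Theta]$ and its transpose gives, for every $\tilde\Theta$,

$$Z_{11}-I-\tilde\Theta Z\tilde\Theta^\top\succeq\sum_tF_{\Pi_t}(x_{t+1}-\tilde\Theta z_t).\tag{10}$$

For consistent $\tilde\Theta$ the right side is positive semidefinite. Then $Z_{11}\succeq I$, and $Z\succeq\bar K_{ps}Z_{11}\bar K_{ps}^\top$ yields $J(K_{ps};\tilde\Theta)\le\operatorname{tr}(CZ)$. So the design is robust.

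If $\mathbb W$ is the ball of radius $\varepsilon$, the S-lemma shows that each $\Pi\in\mathcal P$ dominates $\tau'\operatorname{diag}(\varepsilon^2I,-1)$ for some $\tau'\geq0$. One may then take $\Pi_t=\tau_t\operatorname{diag}(\varepsilon^2I,-1)$. These are the multipliers of [5] and the diagonal multipliers of [6]. Up to scaling, feasibility of (9) is then the stabilization test of [5].

**Energy bounds.** Suppose $WW^\top\preceq\Phi$, and put

$$N=\operatorname{diag}(\Phi,0)-\begin{bmatrix}X_1\\-D\end{bmatrix}\begin{bmatrix}X_1\\-D\end{bmatrix}^\top,\qquad\bar Y=\begin{bmatrix}Y\\L\end{bmatrix}.$$

The energy-bound (EB) program is the $\mathcal H_2$ design of [4] for the output $C^{1/2}z$, written with a nonstrict matrix inequality:

$$\begin{aligned}\underset{Y\succ0,\ L,\ \tau\ge0}{\text{minimize}}\quad&\operatorname{tr}(Y^{-1})\\ \text{subject to}\quad&\begin{bmatrix}\operatorname{diag}(Y,0)-\tau N&\begin{bmatrix}0\\\bar Y\end{bmatrix}&0\\ *&Y&\bar Y^\top C^{1/2}\\ *&*&I\end{bmatrix}\succeq0.\end{aligned}\tag{11}$$

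Its value is $\gamma_{eb}$ and its gain is $K_{eb}=-LY^{-1}$. With $V=Y^{-1}$ and $K=-LV$, the constraint says that, for all vectors $a,b,x$,

$$a^\top V^{-1}a+2b^\top\bar Kx+x^\top(V-\bar K^\top C\bar K)x\ \ge\ \tau\big(a^\top\Phi a-\|X_1^\top a-D^\top b\|^2\big).\tag{12}$$

For consistent $\tilde\Theta$, the choice $a=-V\tilde\Theta\bar Kx$, $b=\tilde\Theta^\top a$ gives $V\succeq\bar K^\top(C+\tilde\Theta^\top V\tilde\Theta)\bar K$. So this design is also robust.

## IV. Per-Sample (PS) Robust DDD LQR

### A. Inconsistency of PS robust DDD LQR

The first main result is deterministic. It covers every noise realization and every way of choosing the inputs.

**Theorem 1.** *Let $n\ge2$ and let $\mathbb W$ be compact with nonempty interior. Consider any $T$ and any data satisfying (1) with $w_t\in\mathbb W$. Put $\bar b=\max_t\|Bu_t\|$.*

*(a) There is $\kappa>0$, depending only on $(A,B,Q,R,\mathbb W)$, such that*

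$$\gamma_{ps}\ge J_*(\Theta_s)\qquad\text{for }s=\min\{1/2,\ \kappa/\bar b\}.$$

*(b) Suppose $A^\top\Lambda A\succeq\Lambda$ for some $\Lambda\succeq0$ of rank at least two. This holds if $A$ has at least two eigenvalues, counted with multiplicity, of modulus greater than one. Then there is $\kappa'>0$, depending only on $(\Lambda,\mathbb W)$, such that (9) is infeasible whenever $\bar b\le\kappa'$. For the ball of radius $\varepsilon$, one can take*

$$\kappa'=\varepsilon\big(\sqrt{\operatorname{tr}\Lambda/\|\Lambda\|}-1\big).$$

**Corollary 1.** *In the setting of Theorem 1, let $K_*\ne0$. If the inputs are uniformly bounded, then $\gamma_{ps}-J_*\geq c>0$ for all $T$. If the inputs are i.i.d. $\mathcal N(0,\sigma_u^2I)$, then with probability at least $1-\delta$,*

$$\gamma_{ps}-J_*\ge c_0\min\Big\{\frac12,\ \frac{\kappa}{\sigma_u\|B\|\big(\sqrt m+\sqrt{2\log(T/\delta)}\big)}\Big\}.$$

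With Gaussian inputs, a small gap $\eta$ therefore requires $\exp(c/\eta^2)$ samples.

**Remark 1.** Theorem 1 applies even when the data determine the plant. Its proof does not require the samples to lie on one trajectory. For the ball, two samples with the same $z$ and opposite noises of norm $\varepsilon$ force $(\tilde\Theta-\Theta)z=0$ for all consistent $\tilde\Theta$. With $n+m$ such pairs and arbitrarily small independent vectors $z$, we get $\mathcal C_T=\{\Theta\}$. In case (b), the program is still infeasible.

The next theorem shows that the logarithmic rate is exact and gives its constant. Put $\ell_T=\sqrt{2\log T}$ and

$$\mathcal D=\Big\{\Delta:\ \|P^{1/2}(w-\Delta\Gamma_e^{1/2}v)\|^2\le\varepsilon^2\operatorname{tr}P\ \text{ whenever }\|w\|\le\varepsilon,\ \|v\|\le1\Big\}.\tag{13}$$

This set is convex and compact. For $n\ge2$ it has zero in its interior, since $\|P\|<\operatorname{tr}P$. Let $\mathcal D_*$ be the set of maximizers of $\langle G,\cdot\rangle$ over $\mathcal D$.

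**Theorem 2.** *Let $n\ge2$, let Assumption 1 hold with $\alpha<\infty$, and let $\mathbb W$ be the ball of radius $\varepsilon$. Then (9) has an optimal solution with probability tending to one, and*

$$\ell_T(\gamma_{ps}-J_*)\overset p\to\max_{\Delta\in\mathcal D}\langle G,\Delta\rangle>0 .$$

*For any choice of optimal solutions, the distance from $\ell_T(K_{ps}-K_*)$ to the set $\{\mathcal L(\Delta^\top P\Theta+\Theta^\top P\Delta):\Delta\in\mathcal D_*\}$ tends to zero in probability.*

### B. Proofs of Theorem 1 and Corollary 1

The key fact is that, after taking a weighted trace, no multiplier separates $\mathbb W$ from the points near it.

**Lemma 2.** *Let $\mathbb W$ be compact with nonempty interior, and let $\Lambda\succeq0$ have rank at least two. There is $\kappa>0$ such that*

$$\operatorname{tr}(\Lambda F_\Pi(r))\ge0\quad\text{for all }\Pi\in\mathcal P\text{ and all } r \text{ with }\operatorname{dist}(r,\mathbb W)\le\kappa .$$

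*One $\kappa$ serves for all $\Lambda$ in a compact set of positive definite matrices. For the ball, one can take $\kappa=\varepsilon(\sqrt{\operatorname{tr}\Lambda/\|\Lambda\|}-1)$.*

*Proof.* First let $\Lambda\succ0$. We claim that $\operatorname{tr}(\Lambda F_\Pi(w))>0$ for all $w\in\mathbb W$ and all nonzero $\Pi\in\mathcal P$. Otherwise $F_\Pi(w)=0$. With $\tilde q=q-\tau w$, we then have

$$F_\Pi(w+v)=\tilde qv^\top+v\tilde q^\top-\tau vv^\top\succeq0\qquad(v\in\mathbb W-w).$$

Fix such a $v\ne0$ and any $a\perp v$. The quadratic form of this matrix vanishes at $a$, so the matrix annihilates $a$. This gives $\tilde q^\top a=0$, and hence $\tilde q$ is a multiple of $v$.

Since $n\geq2$ and $\mathbb W$ has interior, there are two linearly independent choices of $v$. Thus $\tilde q=0$. Then $\tau=0$, $q=0$, and $\Omega=0$, which is a contradiction.

The set $\{\Pi\in\mathcal P:\|\Pi\|=1\}$ is compact. By uniform continuity, positivity persists within some distance $\kappa$ of $\mathbb W$, uniformly over this set and over any compact set of matrices $\Lambda\succ0$. Homogeneity extends the conclusion to $\mathcal P$.

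If $\Lambda$ is singular, write $\Lambda=U\Lambda_0U^\top$ with $U^\top U=I$ and $\Lambda_0\succ0$. Then $U^\top F_\Pi(w)U$ is a form of the same type in $U^\top w$. Apply the definite case to $U^\top\mathbb W$.

For the ball, $\operatorname{tr}(\Lambda F_\Pi(r))\ge\tau'(\varepsilon^2\operatorname{tr}\Lambda-\|\Lambda\|\|r\|^2)$ with $\tau'\geq0$, which gives the stated value. ∎

*Proof of Theorem 1.* The residual of $\Theta_s$ at time $t$ is $w_t+sBu_t$. It lies within distance $s\bar b$ of $\mathbb W$.

(a) Take $\kappa$ from Lemma 2 for the compact set $\{P(\Theta_s):0\le s\le1/2\}$. Let $s$ be as in the statement, let $\Lambda=P(\Theta_s)$, and let $Z$ be feasible. Using (2), and then (10) with Lemma 2,

$$\operatorname{tr}(CZ)\ge\operatorname{tr}\big(\Lambda(Z_{11}-\Theta_sZ\Theta_s^\top)\big)\ge\operatorname{tr}\Lambda=J_*(\Theta_s).$$

(b) Take $\kappa'$ from Lemma 2 for $\Lambda$. If $\bar b\le\kappa'$ and $Z$ is feasible, then (10) for $\Theta_1=[A\ \ 0]$ gives the contradiction

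$$0\le\operatorname{tr}\big((\Lambda-A^\top\Lambda A)Z_{11}\big)-\operatorname{tr}\Lambda<0 .$$

Finally, suppose $A$ has $k\ge2$ eigenvalues of modulus greater than one. Choose a real $n\times k$ matrix $U$ of rank $k$ with $U^\top A=A_uU^\top$, where $A_u$ has these eigenvalues. Then $\Lambda=U\sum_{j\ge1}(A_u^{-j})^\top A_u^{-j}U^\top$ has rank $k$, and $A^\top\Lambda A=\Lambda+UU^\top$. ∎

*Proof of Corollary 1.* Combine Theorem 1(a) with (6). For Gaussian inputs, use $\mathbb P(\|u_t\|>\sigma_u(\sqrt m+y))\le e^{-y^2/2}$ and a union bound. ∎

### C. Proof of Theorem 2

Put $s=1/\ell_T$. By Lemma 4 in the Appendix, the convex hull $\mathcal H_T$ of the points $(w_t,sz_t)$ converges in probability, in Hausdorff distance, to

$$\mathcal H=\{(w,\Gamma_e^{1/2}v):\|w\|\le\varepsilon,\ \|v\|\le1\}.$$

By the subsequence criterion for convergence in probability, it suffices to treat a deterministic sequence of data with $\mathcal H_T\to\mathcal H$.

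**Step 1: The dual program.** Use the scalar multipliers in (9). The dual variable of the matrix inequality is a positive semidefinite matrix. Every such matrix can be written as

$$[I\ \ \tilde\Theta]^\top\Lambda[I\ \ \tilde\Theta]+\operatorname{diag}(0,\Xi),\qquad\Lambda\succeq0,\quad\Xi\succeq0,\quad\tilde\Theta=\Theta+\Delta .$$

The dual program maximizes $\operatorname{tr}\Lambda$ subject to

$$\|\Lambda^{1/2}(w_t-\Delta z_t)\|^2+z_t^\top\Xi z_t\le\varepsilon^2\operatorname{tr}\Lambda\quad\text{for all }t,\tag{14}$$

$$C+\Xi+\tilde\Theta^\top\Lambda\tilde\Theta-\operatorname{diag}(\Lambda,0)\succeq0.\tag{15}$$

It is strictly feasible because $n\ge2$. Indeed, take $\Delta=0$, $\Lambda=\lambda I$ with $\lambda>0$ small, and then $\Xi\succ0$ small enough.

**Step 2: Boundedness.** The left side of (14) is convex in $(w_t,z_t)$, so (14) holds on the convex hull of the data. For large $T$, $\mathcal H_T$ contains a fixed ball around zero. Hence

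$$\|\Lambda^{1/2}\Delta\|^2+\|\Xi\|=O(s^2\operatorname{tr}\Lambda),\qquad \Xi+\tilde\Theta^\top\Lambda\tilde\Theta=\Theta^\top\Lambda\Theta+O(s\operatorname{tr}\Lambda).$$

Multiplying (15) by $\bar K_*^\top$ and $\bar K_*$ gives

$$\Lambda-A_*^\top\Lambda A_*\preceq\bar K_*^\top C\bar K_*+O(s\operatorname{tr}\Lambda)I .$$

Summing the Lyapunov series gives $\Lambda\preceq P+O(s\operatorname{tr}\Lambda)I$. For large $T$ it follows that $\Lambda\preceq P+O(s)I$ and that the feasible dual matrices form a compact set. By strict dual feasibility, both programs attain their optima and the values agree.

**Step 3: The gain.** The triple $(\Lambda,\Delta,\Xi)=(P,0,0)$ is dual feasible, so an optimal triple has $\operatorname{tr}\Lambda\ge\operatorname{tr}P$. Step 2 then gives $\Lambda=P+O(s)$, $\Delta=O(s)$, and $\Xi=O(s^2)$.

By complementary slackness, the matrix in (15) annihilates every optimal $Z$. The first block column of $Z$ is $\bar K_{ps}Z_{11}$ with $Z_{11}\succeq I$, so that matrix annihilates $\bar K_{ps}$. Thus $(\Lambda,K_{ps})$ solves (5) with $E_1=\Xi$ and $E_2=0$. The second block row of (5) shows that $K_{ps}\to K_*$, so Lemma 1 applies:

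$$\gamma_{ps}=J_*+\langle G,\Delta\rangle+O(s^2),\qquad K_{ps}=K_*+\mathcal L(\Delta^\top P\Theta+\Theta^\top P\Delta)+O(s^2).\tag{16}$$

**Step 4: The limit.** Since $\mathcal H_T\to\mathcal H$ and $\Lambda\to P$, inequality (14) shows that every limit point of $\Delta/s$ lies in $\mathcal D$.

Conversely, let $\Delta_0\in\mathcal D_*$ and $0<\lambda<1$. By convexity, $\lambda\Delta_0$ satisfies the inequalities in (13) with a uniform positive margin. So $(P(\Theta+s\lambda\Delta_0),\,s\lambda\Delta_0,\,0)$ is dual feasible for large $T$, and

$$\gamma_{ps}\ge J_*+s\lambda\langle G,\Delta_0\rangle-O(s^2).$$

Letting $\lambda\to1$ shows that every limit point of $\Delta/s$ lies in $\mathcal D_*$. Both limits now follow from (16). The maximum is positive because $G\ne0$ and zero is interior to $\mathcal D$. ∎

## V. Energy-Bound (EB) Robust DDD LQR

### A. Inefficiency of EB robust DDD LQR

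We give (11) a favorable setting in which the noise variance is known and the bound is as tight as a fixed confidence level permits.

By the central limit theorem, $(WW^\top-\sigma_w^2TI)/\sqrt T\Rightarrow W_\infty$, a Gaussian symmetric matrix. It has a positive density on the symmetric matrices, because no nonzero quadratic form of $w_t$ is almost surely constant. Tight bounds thus have the form $\Phi=\sigma_w^2TI+\sqrt T\,\Phi_0$. Define

$$c_1=\langle\Gamma^{-1},Z_*\rangle,\qquad c_2(S)=\operatorname{tr}(PSPA_*\Sigma A_*^\top),\qquad \mathcal K(S)=\frac{\mathcal L\big(c_2(S)\Gamma^{-1}+c_1\Theta^\top PSP\Theta\big)}{\sqrt{c_1c_2(S)}}.\tag{17}$$

**Theorem 3.** *Let $n\ge2$, let Assumption 1 hold with any $\alpha\in[0,\infty]$, and let $\Phi=\sigma_w^2TI+\sqrt T\,\Phi_0$ for a fixed symmetric $\Phi_0$. Let $S_\infty$ have the law of $\Phi_0-W_\infty$ conditioned on being positive semidefinite.*

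*Conditionally on $WW^\top\preceq\Phi$, program (11) has an optimal solution with probability tending to one. For any choice of optimal solutions,*

$$T^{1/4}(\gamma_{eb}-J_*)\Rightarrow2\sqrt{c_1c_2(S_\infty)},\qquad T^{1/4}(K_{eb}-K_*)\Rightarrow\mathcal K(S_\infty).$$

*Both limits are almost surely nonzero.*

By (3), the excess cost of $K_{eb}$ on the true plant has exact order $T^{-1/2}$. Least-squares certainty equivalence has excess cost $O_p(T^{-1})$ on the same data, by (3), (7), and Lemma 1. The robust design is therefore consistent when its bound holds, but it needs on the order of the square of the number of samples. There are no exceptional weights $Q,R$.

### B. Proof of Theorem 3

Put $S=(\Phi-\hat W\hat W^\top)/T$ and substitute $b=\hat\Theta^\top a+d$ in (12). Since $\hat WD^\top=0$, the right side becomes $\tau T(a^\top Sa-d^\top\Gamma_Td)$. The term $2d^\top\bar Kx$ forces $\tau>0$. Setting $\mu=1/(\tau T)$ and minimizing over $d$, we see that (11) minimizes $\operatorname{tr}V$ over $V\succ0$, $K$, and $\mu>0$, subject to

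$$\begin{bmatrix}V^{-1}-S/\mu&\hat\Theta\bar K\\ *&V-\bar K^\top(C+\mu\Gamma_T^{-1})\bar K\end{bmatrix}\succeq0.\tag{18}$$

**Lemma 3.** *Let $A$ be invertible. Consider any deterministic sequence with $\hat\Theta\to\Theta$, $\Gamma_T\to\Gamma\succ0$, $S\succeq0$, and $0<\rho:=\|S\|^{1/2}\to0$. Eventually the minimum subject to (18) is attained, and every minimizer satisfies*

$$\operatorname{tr}V=J_*(\hat\Theta)+2\sqrt{c_1c_2(S)}+o(\rho),\qquad K=K_*(\hat\Theta)+\mathcal K(S)+o(\rho).$$

*Proof.* Since $A_*$ is invertible, $c_2(S)$ has exact order $\rho^2$. When $V^{-1}\succ S/\mu$, constraint (18) reads $V\succeq\bar K^\top H(V)\bar K$, where

$$H(V)=C+\mu\Gamma_T^{-1}+\hat\Theta^\top(V^{-1}-S/\mu)^{-1}\hat\Theta .$$

**Step 1: A feasible point.** Let $\mu$ have exact order $\rho$. Apply Lemma 1 with $\tilde\Theta=\hat\Theta$, $E_1=\mu\Gamma_T^{-1}$, and $E_2=S/\mu$. The solution of (5) is feasible. Expanding it in $(E_1,E_2)$, and using continuity of the differential in $\hat\Theta$, gives

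$$\begin{aligned}\operatorname{tr}V&=J_*(\hat\Theta)+\mu c_1+c_2(S)/\mu+o(\rho),\\ K&=K_*(\hat\Theta)+\mathcal L\big(\mu\Gamma^{-1}+\Theta^\top PSP\Theta/\mu\big)+o(\rho).\end{aligned}\tag{19}$$

The choice $\mu_0=\sqrt{c_2(S)/c_1}$ gives the value $J_*(\hat\Theta)+2\sqrt{c_1c_2(S)}+o(\rho)$.

**Step 2: Localization.** Consider any feasible point with no larger value, and put $\hat A=\hat\Theta\bar K$. Dropping $S$ and $\Gamma_T^{-1}$ from (18) gives $V\succeq\bar K^\top C\bar K+\hat A^\top V\hat A$. So $\hat A$ is Schur, $V\succeq P(\hat\Theta)$, and $J(K;\hat\Theta)\le\operatorname{tr}V$. Hence $V\to P$ and, by (3), $K\to K_*$.

In particular $\hat A$ is eventually invertible, which forces $V^{-1}\succ S/\mu$ in (18). Use $(V^{-1}-S/\mu)^{-1}\succeq V+VSV/\mu$ and pair the constraint with the covariance $\Sigma_K\succeq I$ of $\hat A$. This gives

$$\operatorname{tr}V\ge J(K;\hat\Theta)+\mu\operatorname{tr}(\bar K^\top\Gamma_T^{-1}\bar K)+\frac{\operatorname{tr}(\hat A^\top VSV\hat A)}{\mu}\ge J_*(\hat\Theta)+c\Big(\mu+\frac{\rho^2}{\mu}\Big).$$

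Thus $\mu$ has exact order $\rho$. The sublevel set is therefore compact, and the minimum is attained.

**Step 3: Minimizers solve (5).** Let $(V,K,\mu)$ be a minimizer. Let $K_+$ minimize $\bar K^\top H(V)\bar K$ in the semidefinite order, and let $V_+$ be the minimum. Then $0\prec V_+\preceq V$, so $H(V_+)\preceq H(V)$ and $(V_+,K_+,\mu)$ is feasible. Optimality gives $V_+=V$, and hence $K=K_+$.

So $(V,K)$ solves (5), and (19) holds for it. Comparison with Step 1 gives $\mu/\mu_0\to1$, which proves the lemma. ∎

*Proof of Theorem 3.* The event $WW^\top\preceq\Phi$ has a positive limiting probability. By (7), conditionally on it we have $S\succeq0$, $\sqrt T\,S\Rightarrow S_\infty$, $\Gamma_T\overset p\to\Gamma$, and $T^{1/4}(\hat\Theta-\Theta)\overset p\to0$. By Skorokhod's representation theorem we may take these limits to hold almost surely. Lemma 3 then gives both limits, since $\sqrt{c_2}$ and $\mathcal K$ are homogeneous of degree $1/2$.

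The first limit is positive because $S_\infty\succ0$ almost surely. For the second, view the numerator of $\mathcal K(S)$ as a linear map of $S$. Its first term, $c_2(S)\mathcal L(\Gamma^{-1})$, is a map of rank at most one. By (4), its second term is

$$c_1(R+B^\top PB)^{-1}B^\top\tilde XA_*,\qquad\tilde X=\sum_{j\ge0}(A_*^j)^\top PSPA_*^j .$$

The map $S\mapsto\tilde X$ is a bijection of the symmetric matrices, $A_*$ is invertible, and $B\ne0$. So the second term is a map of rank at least $n\ge2$, and the sum is not the zero map. Its kernel is a proper subspace, which $S_\infty$ avoids almost surely because it has a density. ∎

## VI. Arbitrary Noise Models

### A. The price of fixing the noise model in advance

One might hope to recover the rate $T^{-1/2}$ by removing the common Lyapunov function or by using a finer noise model. Candidates include set descriptions of white noise [19] and Frobenius bounds with fixed weights [20]. The next theorem excludes this for the certificate. It is nonasymptotic and needs no stability assumption.

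**Theorem 4.** *Let $w_t\sim\mathcal N(0,\sigma_w^2I)$ be independent of $x_0,u_0,\dots,u_t,w_0,\dots,w_{t-1}$. Let $\mathcal W_T$ be any a priori noise model with level $\delta$. Assume one of the following:*

1. *The inputs are symmetrically distributed and independent of each other and of the noise.*
2. *$\mathcal W_T$ is invariant under changing the sign of any column. The inputs may be chosen adaptively.*

*Put $\beta=\sigma_w^{-2}\big(T^{-1}\sum_t\mathbb E\|Bu_t\|^4\big)^{1/2}$. Then, for all $s\in[0,1]$,*

$$\mathbb P(\Theta_s\in\mathcal C_T)\ge1-\delta-\tfrac12s^2\beta\sqrt T.\tag{20}$$

*Consequently, if $K_*\ne0$, then with probability at least $1-2\delta$ every robust design has*

$$\gamma-J_*\ge c_0\min\big\{1/2,\ \sqrt{2\delta/\beta}\;T^{-1/4}\big\}.$$

*If $A$ is not Schur, the probability that some gain stabilizes all consistent plants is at most $\delta+\beta\sqrt T/2$.*

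Here $\beta$ is a ratio of signal power to noise power. For fixed small $\delta$, robust stabilization alone thus requires at least on the order of $\beta^{-2}$ samples.

The last theorem identifies, within the family $p_\alpha$, when an a priori model loses anything. Put

$$r_k=T^{-1/\min\{1+\alpha,\,k\}}\qquad(k=2,4).$$

**Theorem 5.** *Let Assumption 1 hold with a known noise density $p_\alpha$, where $\alpha\in[0,\infty]\setminus\{1,3\}$, and let $0<\delta<1/4$. There are $c,c'>0$ such that, for all large $T$, each of the following holds with probability at least $1-2\delta$.*

*(a) Any design that is robust for an a priori model with level $\delta$ has $\gamma-J_*\ge c\,r_4$. One such design, computed by convex programs, has $\gamma-J_*\le c'r_4$ and $\|K-K_*\|\le c'r_4$.*

*(b) Any design that is $\delta$-valid on a fixed neighborhood of $\Theta$ has $\gamma-J_*\ge c\,r_2$. One design that is $\delta$-valid at every plant, computed by convex programs, has $\gamma-J_*\le c'r_2$ and $\|K-K_*\|\le c'r_2$.*

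So a priori models are rate optimal for $\alpha<1$, where the noise has infinite Fisher information. They are polynomially suboptimal for the other values of $\alpha$ covered by the theorem.

### B. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $\xi_t$ be independent uniform signs, independent of the experiment, and put $y_t=\xi_t(w_t+sBu_t)$. In case 1 the signs do not change the joint law of the residuals of $\Theta_s$. In case 2 they do not change membership in $\mathcal W_T$. In both cases,

$$\mathbb P(\Theta_s\in\mathcal C_T)=\mathbb P([y_0\cdots y_{T-1}]\in\mathcal W_T).$$

Condition on $x_0$, the inputs up to time $t$, and the earlier noises and signs. Then $y_t$ is an equal mixture of $\mathcal N(\pm v,\sigma_w^2I)$ with $v=sBu_t$. The likelihood ratio of this mixture to $\mathcal N(0,\sigma_w^2I)$ has second moment $\cosh(\|v\|^2/\sigma_w^2)$ under the latter law. By Jensen's inequality, the relative entropy is at most

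$$\log\cosh(\|v\|^2/\sigma_w^2)\le\|v\|^4/(2\sigma_w^4).$$

The conditioning determines $y_0,\dots,y_{t-1}$. By the chain rule and convexity, the relative entropy of $[y_0\cdots y_{T-1}]$ with respect to the law of $W$ is at most $s^4\beta^2T/2$. Pinsker's inequality gives (20).

The bound on $\gamma$ follows from (6), because $\Theta_s\in\mathcal C_T$ implies $\gamma\ge J_*(\Theta_s)$. The last claim follows from $s=1$, because $[A\ \ 0]$ is not stabilizable. ∎

*Proof of Theorem 5.* **Step 1: Lower bounds.** Let

$$\Psi=G[K_0\ \ I]^\top=2PA_*\Sigma(K_0-K_*)^\top\ne0,\qquad\Delta=s\Psi[K_0\ \ I].$$

Then $\Delta z_t=s\Psi e_t$ and $\langle G,\Delta\rangle=s\|\Psi\|_F^2$. So $J_*(\Theta+\Delta)\ge J_*+cs$ for small $s>0$.

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $h^2$ is convex and subadditive over products, and that $h$ bounds the total variation distance.

For (a), the residuals $w_t-s\Psi e_t$ of $\Theta+\Delta$ are i.i.d. Their density is an average of symmetric pairs of shifts of $p_\alpha$. By Lemma 5 in the Appendix, their joint law is within total variation $c'(Ts^{\min\{1+\alpha,4\}})^{1/2}$ of the law of $W$. This is at most $\delta$ when $s$ is a small multiple of $r_4$. Hence $\Theta+\Delta\in\mathcal C_T$, and so $\gamma\geq J_*(\Theta+\Delta)$, with probability at least $1-2\delta$.

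For (b), the data are a fixed function of the pairs $(e_t,\,x_{t+1}-\Theta z_t)$. These pairs are $(e_t,w_t)$ under $\Theta$ and $(e_t,w_t+s\Psi e_t)$ under $\Theta+\Delta$. By Lemma 5, the two laws of the data are within total variation $\delta$ when $s$ is a small multiple of $r_2$. The event $\gamma\ge J_*(\Theta+\Delta)$ has probability at least $1-\delta$ under $\Theta+\Delta$, and hence at least $1-2\delta$ under $\Theta$.

**Step 2: From a convex set to a design.** Given a compact convex set of plants, compute its entrywise bounding box by $2n(n+m)$ convex programs. Let $\Theta_c$ be the center of the box, and let $\rho$ be $1/T$ plus its Frobenius radius. Solve (11) with $(D,X_1,\Phi)$ replaced by $(I,\Theta_c,\rho^2I)$. If any step fails, return $\gamma=\infty$.

The certificate holds on $\{\|\tilde\Theta-\Theta_c\|\le\rho\}$, which contains the given set. The program is (18) for the triple $(\hat\Theta,\Gamma_T,S)=(\Theta_c,I,\rho^2I)$. If the set contains $\Theta$, Lemmas 1 and 3 give $\gamma-J_*=O(\rho)$ and $K-K_*=O(\rho)$ as $\rho\to0$.

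It remains to find sets that contain the true plant with probability at least $1-\delta$ and have the required diameters.

**Step 3: Three sets.**

*Energy.* Take the model $WW^\top\preceq(\sigma_w^2T+c\sqrt T)I$. It has level $\delta$ for large $c$, by Chebyshev's inequality. Its consistent set is $\{(\tilde\Theta-\hat\Theta)\Gamma_T(\tilde\Theta-\hat\Theta)^\top\preceq S\}$, whose diameter is $O_p(T^{-1/4})$.

*Support.* For $\alpha<\infty$, take the model $\|w_t\|\le\varepsilon$ for all $t$. With $\nu_t=w_t/\|w_t\|$, consistency of $\Theta+\Delta$ implies

$$\langle\Delta,-\nu_tz_t^\top\rangle\le\varepsilon-\|w_t\|.$$

Let $d=n(n+m)$. Suppose that for each of the $2d$ signed matrix units there is a time $t$ at which $-\nu_tz_t^\top$ is within Frobenius distance $1/(2\sqrt d)$ of it and $\varepsilon-\|w_t\|\le r$. Testing the largest entry of $\Delta$ then gives $\|\Delta\|_F\le2\sqrt d\,r$.

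The stationary law of $z_t$ has full support, since $\Gamma_e\succ0$. So $z_t$ visits each neighborhood of each coordinate vector with positive asymptotic frequency. The noises at successive visits are i.i.d. Each has a suitable direction and satisfies $\varepsilon-\|w_t\|\le r$ with probability at least $cr^{1+\alpha}$, for $r\le\varepsilon$. The supposition thus fails with probability at most $o(1)+2d\exp(-c'Tr^{1+\alpha})$. The diameter is $O_p(T^{-1/(1+\alpha)})$.

*Cross-covariance.* Let column $t$ of $U_e$ stack $e_t,\dots,e_{t-n}$, with $e_j=0$ for $j<0$. Take

$$\big\{\tilde\Theta:\ \|(X_1-\tilde\Theta D)U_e^\top\|_F^2\le n\sigma_w^2\|U_e\|_F^2/\delta\big\}.$$

By Markov's inequality, conditionally on the probes, this set contains the true plant with probability at least $1-\delta$. By controllability, $DU_e^\top/T$ converges in probability to a matrix of full row rank. The diameter is therefore $O_p(T^{-1/2})$.

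For (a), use the support model if $\alpha<3$ and the energy model otherwise. For (b), use the support model if $\alpha<1$ and the cross-covariance set otherwise. ∎

## VII. Examples

### A. Independent integrators

Let $A=B=I_n$ with $n\ge4$. Let the inputs be i.i.d. standard Gaussian, and let the noise be uniform on the ball of radius $\varepsilon=\sqrt{n+2}$. Input and noise then have the same covariance.

By Theorem 1(b) with $\Lambda=I$, feasibility of (9) requires an input with $\|u_t\|>(\sqrt n-1)\sqrt{n+2}$. Hence

$$\mathbb P\big(\text{(9) is feasible}\big)\le T\exp\Big(-\tfrac12\big((\sqrt n-1)\sqrt{n+2}-\sqrt n\big)^2\Big)\le Te^{-(n-2\sqrt n)^2/2}.$$

For $n=20$, the first bound is below $10^{-30}\,T$. For large $n$, the program needs $\exp(cn^2)$ samples before it returns any controller. Least squares estimates this marginally stable plant to any fixed accuracy from polynomially many samples [21].

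### B. The gain of the per-sample program

Let $n\ge2$, $A=aI$ with $0<a<1$, $B=Q=R=I$, $K_0=0$, and $\sigma_e=1$. Then $K_*=kI$ with $k>0$, and $G$ is a positive multiple of $[I\ \ {-kI}]$. Moreover,

$$\Gamma_e=\operatorname{diag}\big((1-a^2)^{-1}I,\ I\big),\qquad\mathcal D=\{\Delta:\|\Delta\Gamma_e^{1/2}\|\le(\sqrt n-1)\varepsilon\}.$$

The unique element of $\mathcal D_*$ is a positive multiple of $[(1-a^2)I\ \ {-kI}]$.

For the plant $(aI,bI)$, the optimal gain is $k=(a/b)\,g/(1+g)$, where $g>0$ solves $g=b^2+a^2g/(1+g)$. Since $g$ increases with $a$, we have $\partial_ak>0$. At $b=1$ we have $g>1$ and

$$\partial_bg=\frac{2}{1-a^2/(1+g)^2}\le 2g,\qquad\partial_b\log k\le-1+\frac2{1+g}<0.$$

By Theorem 2, $\sqrt{2\log T}\,(K_{ps}-K_*)$ converges in probability to a positive multiple of $I$. The true excess cost thus has exact order $1/\log T$. For uniform noise, the design of Theorem 5 has excess cost $O_p(T^{-2})$ with the same data and the same noise model.

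## VIII. Conclusion and Future Work

The standard robust SDPs do not restore the statistical efficiency that the programs analyzed in [1] lack. With at least two states, per-sample multipliers give inconsistent certificates under bounded inputs, and need exponentially many samples under Gaussian inputs. Under Assumption 1, a tight energy bound is consistent but squares the sample complexity. For Gaussian noise, every a priori noise model shares this loss in its certificate. Two changes recover the optimal rates: enclosing the consistent set before applying the S-lemma, and letting the noise model depend on the realized probe.

Some questions remain. Theorem 1 does not cover multipliers that couple different samples. The lower bounds in Theorems 4 and 5 concern certificates, not the true cost of the returned gain. The limiting gain error in Theorem 2 was shown to be nonzero only for the family in Section VII-B. The cases $\alpha\in\{1,3\}$ of Theorem 5, and exact asymptotics for experiments that are not stabilized, are also open.

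## References

[1] X. Zeng, L. Bako, and N. Ozay, "Noise sensitivity of the semidefinite programs for direct data-driven LQR," arXiv:2412.19705, 2024.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, 2020.

[3] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, 2022.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters*, 2021.

[6] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Trans. Autom. Control*, 2023.

[7] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, 1998.

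[8] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *ICML*, 2024.

[9] X. Zeng, J. Yu, and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," *IEEE Control Systems Letters*, 2025.

[10] A. Vuille, G. O. Berger, and R. M. Jungers, "Direct vs. indirect data-driven control: Case-study of switching systems stability," arXiv:2608.20207, 2026.

[11] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[12] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] K.-C. Li, "Honest confidence regions for nonparametric regression," *Annals of Statistics*, 1989.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

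[15] R. G. Hakvoort and P. M. J. Van den Hof, "Consistent parameter bounding identification for linearly parametrized model sets," *Automatica*, 1995.

[16] T. R. V. Steentjes, M. Lazar, and P. M. J. Van den Hof, "On data-driven control: Informativity of noisy input-output data with cross-covariance bounds," *IEEE Control Systems Letters*, 2022.

[17] J. Umenberger, M. Ferizbegovic, T. B. Schön, and H. Hjalmarsson, "Robust exploration in linear quadratic reinforcement learning," *NeurIPS*, 2019.

[18] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Domain randomization is sample efficient for linear quadratic control," *L4DC*, 2025.

[19] F. Paganini, "A set-based approach for white noise modeling," *IEEE Trans. Autom. Control*, 1996.

[20] H. Huang, M. K. Camlibel, and H. J. van Waarde, "A new noise model for data-driven control: Generalized Frobenius norm bounds," arXiv:2606.28557, 2026.

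[21] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[22] V. Goodman, "Characteristics of normal samples," *Annals of Probability*, 1988.

## Appendix

The first lemma adapts the classical limit shape of a Gaussian sample [22].

**Lemma 4.** *Under Assumption 1 with $\alpha<\infty$, the convex hull of $\{(w_t,z_t/\ell_T)\}_{t<T}$ converges in probability to $\mathcal H$ in Hausdorff distance.*

*Proof.* Convex functions that converge on a dense set converge locally uniformly. By the subsequence criterion, it therefore suffices to show that the support function converges in probability at each $(a,b)$:

$$\max_{t<T}\big(a^\top w_t+b^\top z_t/\ell_T\big)\overset p\to\varepsilon\|a\|+\sigma_b,\qquad\sigma_b^2=b^\top\Gamma_eb .$$

Let $g_t$ be the part of $z_t$ due to the probes. The difference $z_t-g_t$ is uniformly bounded, so we may replace $z_t$ by $g_t$. Each $b^\top g_t$ is centered Gaussian with variance at most $\sigma_b^2$. A union bound gives the upper limit.

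For the lower limit, fix $\eta>0$. Split $b^\top g_t$ into a recent part, due to the last $k$ probes, and an old part. Choose $k$ so that the old part always has variance at most $\eta^2$. With probability tending to one, all old parts are at most $2\eta\ell_T$ in modulus.

Also with probability tending to one, there are $\lfloor cT\rfloor$ times $t\ge k$, spaced at least $k$ apart, with $a^\top w_t\ge\varepsilon\|a\|-\eta$. These times can be chosen from the noise alone, so they are independent of the probes. The recent parts at these times are i.i.d. Gaussian with standard deviation at least $\sigma_b-\eta$. Their maximum divided by $\ell_T$ converges in probability to that standard deviation. Letting $\eta\to0$ completes the proof. ∎

**Lemma 5.** *Let $p=p_\alpha$ with $\alpha\notin\{1,3\}$. Put $q_1=p(\cdot-v)$ and $q_2=\frac12\big(p(\cdot-v)+p(\cdot+v)\big)$. There is $c'$ such that, for all $v$,*

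$$h^2(p,q_j)\le c'\|v\|^{\min\{1+\alpha,\,2j\}}\qquad(j=1,2).$$

*Proof.* For $\alpha=\infty$, bound $h^2$ by the relative entropy. This equals $\|v\|^2/(2\sigma_w^2)$ for $q_1$. For $q_2$ it is at most $\|v\|^4/(2\sigma_w^4)$, as in the proof of Theorem 4.

Let $\alpha<\infty$. Since $h^2\le2$, we may assume $\|v\|\le\varepsilon/4$. Put $y=\varepsilon-\|w\|$. The region $y\le2\|v\|$ has mass $O(\|v\|^{1+\alpha})$ under both $p$ and $q_j$.

In the region $y>2\|v\|$, we have $p(w)\ge cy^\alpha$. The derivatives of $p$ of order $j$ are $O(y^{\alpha-j})$ within distance $\|v\|$ of $w$. Taylor's theorem gives

$$(\sqrt p-\sqrt{q_j})^2\le(p-q_j)^2/p=O\big(\|v\|^{2j}y^{\alpha-2j}\big).$$

Integrating over $2\|v\|<y\le\varepsilon$ gives the claim, because $\alpha\ne2j-1$. ∎
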